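\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title[Shatter ratios of families of zero sets]{The order type of the shatter ratios of families of zero sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\of}{\overline{f}}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\begin{abstract}
Fix an infinite field and an integer $d\ge3$. For any $d$ functions into the field, we show that the VC-shatter function of the family of zero sets of their non-trivial linear combinations, divided by the Sauer--Shelah bound $\binom{n}{\le d-1}$, converges. We prove that these limits form a closed, well-ordered set of algebraic numbers, and we construct families showing that its order type is exactly $\omega^{\omega^{d-3}}+1$. The limit is positive if and only if the family is maximal of Littlestone dimension $d-1$. For $d\ge4$ the limits have unbounded algebraic degree, and for $d=4$ the set of limits depends on the field.
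\end{abstract}

\maketitle

\section{Introduction}

Spaces of functions are a standard source of set systems that attain the Sauer--Shelah bound (see \cite{Johnson} for sets of positivity). Guingona, Kolesnikov, Nierwinski, and Soucy \cite{GKNS} considered zero sets. Given a set $X$, a field $F$, and $\of=(f_0,\dots,f_{d-1}):X\to F^d$, let $\CC_{\of}$ consist of the zero sets of the non-trivial linear combinations of the $f_i$. They proved that the VC-dimension and the Littlestone dimension of $\CC_{\of}$ are at most $d-1$, with equality for linearly independent functions. Hence the VC-shatter function $\pi_{\of}(n)$ and Bhaskar's Littlestone shatter function $\rho_{\of}(n)$ \cite{Bhaskar} are at most $\binom{n}{\le d-1}$.

By \cite[Theorem 5.6]{GKNS}, the function $\pi_{\of}$ attains this bound exactly when $\of(X)$ cannot be covered by finitely many proper subspaces. When there is such a cover, the proof in \cite{GKNS} finds a single missing trace. Examples 4.4 and 5.7 of that paper show that $\pi_{\of}(n)$ may still have order $n^{d-1}$, and that $\rho_{\of}$ may still attain the bound.

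We ask what fractions of the bound can be attained. Define the \emph{shatter ratio}
\[
 \lambda(\of)=\lim_{n\to\infty}\pi_{\of}(n)\Big/\binom{n}{\le d-1}.
\]
We show that the limit exists, and that it equals $1$ only in the maximal case. Let $\Lambda_d(F)$ be the set of all shatter ratios, as $X$ and $\of:X\to F^d$ vary. The functions are arbitrary, so one might expect $\Lambda_d(F)$ to contain an interval. In fact it is countable, and every ratio below $1$ is followed by a gap, although the ratios accumulate from below in a transfinite hierarchy.

Our results are as follows. In all of them, $F$ is an infinite field and $d\ge3$.
\begin{description}
 \item[Corollary \ref{Cor_Littlestone}] $\CC_{\of}$ is maximal of Littlestone dimension $d-1$ if and only if $\lambda(\of)>0$, if and only if $\of(X)$ has no finite cover by non-zero subspaces $W_h$ with $\sum_h(\dim W_h-1)<d-1$. In that case $\lambda(\of)\ge (d-1)!/(d-1)^{d-1}$.
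 \item[Theorem \ref{Thm_WellOrdered}] $\Lambda_d(F)$ is a closed, well-ordered set of algebraic numbers.
 \item[Theorem \ref{Thm_OrderType}] The order type of $\Lambda_d(F)$ is $\omega^{\omega^{d-3}}+1$.
 \item[Theorem \ref{Thm_Degree}] If $d\ge4$, then $\Lambda_d(F)$ contains numbers of arbitrarily large degree over $\QQ$.
 \item[Proposition \ref{Prop_Fano}] $24/49\in\Lambda_4(F)$ if and only if $F$ has characteristic $2$.
\end{description}
Theorem \ref{Thm_OrderType} is the main result. Three, four, and five functions give the order types $\omega+1$, $\omega^\omega+1$, and $\omega^{\omega^2}+1$. Every positive ratio is also the limit of $\pi_{\of}(n)/\rho_{\of}(n)$, so the same hierarchy measures how far the two shatter functions of a Littlestone-maximal family can differ.

The covering condition in Corollary \ref{Cor_Littlestone} comes from work of Lund \cite{Lund} and Do \cite{Do}. They used it to estimate, up to constant factors, the number of hyperplanes spanned by a finite real or complex point set. Our concern is the exact leading constant, which brings in the Lagrangians of Motzkin and Straus \cite{MS}. Van der Pol, Walsh, and Wigal \cite{PWW} used Lagrangians of matroids to compute particular Tur\'an densities of matroids. We will see that $\Lambda_d(F)\setminus\{0\}$ is the closure of the set of normalized Lagrangians of $F$-representable matroids of rank $d-1$. We know of no earlier result on the order type of this set.

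Erd\H{o}s conjectured that the Tur\'an densities of $r$-uniform hypergraphs are well-ordered, and Frankl and R\"odl \cite{FR} disproved this for $r\ge3$. Theorem \ref{Thm_WellOrdered} shows that the analogous statement for zero sets is true. Theorem \ref{Thm_Degree} has a counterpart for general hypergraphs due to Liu and Pikhurko \cite{LP}. Our plan, a compactness statement matched by an operation that slightly lowers the invariant, follows that of the J{\o}rgensen--Thurston theorem on volumes of hyperbolic $3$-manifolds \cite{Thurston}.

\section{Preliminaries}

Throughout, $F$ is an infinite field, $d\ge3$, and $r=d-1$. We write $[n]=\{0,\dots,n-1\}$ and $\binom{n}{\le r}=\sum_{i\le r}\binom ni$. The simplex of probability vectors $(p_i)_{i<k}$ is denoted by $\Delta_k$. We assume that $\of:X\to F^d$ is not identically zero; the excluded case has $\pi_{\of}=\rho_{\of}=1$. Note that
\[
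 \CC_{\of}=\{\of^{-1}(H): H\text{ is a linear hyperplane of }F^d\}.
\]

\begin{definition}
Let $X$ be a set and $\of:X\to F^d$.
\begin{enumerate}
 \item A \emph{trace} on $Y\subseteq X$ is a set $Z\cap Y$ with $Z\in\CC_{\of}$. We let $\pi_{\of}(n)$ be the largest number of traces on a set of size at most $n$.
 \item A \emph{tree of depth $n$} assigns a point $T(\sigma)\in X$ to each binary string $\sigma$ of length less than $n$ (a \emph{node}), and a set $T(\tau)\in\CC_{\of}$ to each binary string $\tau$ of length $n$ (a \emph{leaf}). The leaf $\tau$ is \emph{well-labeled} if, for each $m<n$, we have $T(\tau|_{[m]})\in T(\tau)$ exactly when $\tau(m)=1$. We let $\rho_{\of}(n)$ be the largest number of well-labeled leaves in a tree of depth $n$.
 \item $\CC_{\of}$ is \emph{maximal of VC-dimension $r$} if $\pi_{\of}(n)=\binom n{\le r}$ for all $n\ge r$. It is \emph{maximal of Littlestone dimension $r$} if the same holds for $\rho_{\of}$.
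\end{enumerate}
\end{definition}

By \cite[Proposition 3.6]{GKNS} and \cite{Bhaskar}, we always have $\pi_{\of}(n)\le\rho_{\of}(n)\le\binom n{\le r}$.

\begin{definition}
Let $(U_j)_{j\in I}$ be a finite sequence of subspaces of a vector space, possibly with repetitions. For $J\subseteq I$, put $U_J=\sum_{j\in J}U_j$. The sequence is \emph{free} if $\dim U_J\ge|J|$ for all $J$. It is \emph{strongly free} if $\dim U_J\ge|J|+1$ for all non-empty $J$.

A subset of a non-zero vector space $U$ is \emph{$t$-thick in $U$} if it cannot be covered by $t$ proper subspaces of $U$. It is \emph{thick in $U$} if it is $t$-thick for every $t$.
\end{definition}

Since $F$ is infinite, $U$ is thick in itself. In particular, a subspace contained in a finite union of subspaces is contained in one of them. The following is a version of Rado's transversal theorem \cite{Rado}.

\begin{lemma}\label{Lem_Rado}
For $j<n$, let $U_j$ be a non-zero subspace of a finite-dimensional $F$-vector space, and let $S_j$ be $2^n$-thick in $U_j$. There are $v_j\in S_j$ such that, for all $I\subseteq[n]$, the sequence $(v_j)_{j\in I}$ is linearly independent if and only if $(U_j)_{j\in I}$ is free.
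\end{lemma}

\begin{proof}
By thickness, choose $v_0\in S_0$ outside every $U_J$ that does not contain $U_0$. We claim that replacing $U_0$ by $Fv_0$ keeps every free subsequence free. Let $(U_j)_{j\in I}$ be free with $0\in I$, and let $J\subseteq I\setminus\{0\}$. If $\dim U_J=|J|$, then $U_0\not\subseteq U_J$, so $v_0\notin U_J$. Hence $\dim(U_J+Fv_0)\ge|J|+1$ in every case, which proves the claim.

Repeat this for $j=1,\dots,n-1$. A free sequence of one-dimensional subspaces is spanned by independent vectors, which gives one implication. The other is immediate.
\end{proof}

\begin{definition}
An \emph{arrangement} is a non-empty finite sequence $\cA=(A_i)_{i<k}$ of non-zero subspaces of $F^r$. Let
\[
 \Phi_{\cA}(p)=\sum p_{i_0}\cdots p_{i_{r-1}},\qquad \beta(\cA)=\max_{p\in\Delta_k}\Phi_{\cA}(p),
\]
where the sum is over all $(i_0,\dots,i_{r-1})\in[k]^r$ such that $(A_{i_j})_{j<r}$ is free. For non-empty $S\subseteq F^r$, let $\beta(S)$ be the supremum, over finitely supported distributions on $S$, of the probability that $r$ independent draws form a basis of $F^r$.
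\end{definition}

Thus $\Phi_{\cA}(p)$ is the probability that $r$ members drawn independently according to $p$ form a free sequence. For a finite spanning set $S$, the number $\beta(S)$ is $r!$ times the Lagrangian of the matroid of $S$, as defined in \cite{PWW}. We call it the \emph{normalized Lagrangian}.

\begin{lemma}\label{Lem_Approx}
Let $\cA=(A_i)_{i<k}$ be an arrangement and let $S\subseteq\bigcup\cA$ be non-empty. Then $\beta(S)\le\beta(\cA)$. If $n\ge r$ and $S\cap A_i$ is $2^n$-thick in $A_i$ for every $i$, then
\[
 \beta(S)\ge\beta(\cA)-\frac1n\binom r2.
\]
In particular, $\beta(\cA)=\beta(\bigcup\cA)$.
\end{lemma}

\begin{proof}
Assign to each vector of $S$ a member of $\cA$ containing it. This sends distributions on $S$ to points of $\Delta_k$, and bases to free sequences. The first inequality follows.

For the second, draw $i_0,\dots,i_{n-1}$ independently according to a maximizer of $\Phi_{\cA}$. For some outcome, $(A_{i_j})_{j\in I}$ is free for at least $\beta(\cA)\binom nr$ of the $r$-element sets $I\subseteq[n]$. Choose $v_j\in S\cap A_{i_j}$ by Lemma \ref{Lem_Rado}, and draw $v_j$ with $j$ uniform in $[n]$. With probability at least $1-\binom r2/n$, the $r$ indices drawn are distinct. Given this, the vectors form a basis with probability at least $\beta(\cA)$.
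\end{proof}

For a topological space $K$, let $K^{(\alpha)}$ be its $\alpha$th derived set. That is, $K^{(0)}=K$, the set $K^{(\alpha+1)}$ consists of the non-isolated points of $K^{(\alpha)}$, and we intersect at limit ordinals. These sets are closed in $K$ and decrease with $\alpha$. Recall that, for $\alpha\ge1$, the $\alpha$th derived set of an ordinal $\eta+1$ with the order topology consists of the non-zero ordinals $\omega^\alpha\cdot\xi\le\eta$.

\section{The shatter ratio of a system of zero sets.}

In Proposition \ref{Prop_Limit} below, we express $\lambda(\of)$ as the maximum of a polynomial on a simplex. The variables record how a sample is distributed among finitely many subspaces.

For this section, fix $\of:X\to F^d$ and non-zero subspaces $V_0,\dots,V_{k-1}$ covering $\of(X)$, such that $\of(X)\cap V_i$ is thick in $V_i$ for each $i$. To obtain them, start from $F^d$. Whenever $\of(X)\cap V$ is not thick in a current subspace $V$, replace $V$ by finitely many proper subspaces covering $\of(X)\cap V$, and discard the zero subspace. The process ends because dimensions drop. Let
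\[
 \Psi(p)=\sum p_{i_0}\cdots p_{i_{r-1}},
\]
where the sum is over all $(i_0,\dots,i_{r-1})\in[k]^r$ such that $(V_{i_j})_{j<r}$ is strongly free.

\begin{lemma}\label{Lem_Lower}
Let $i_0,\dots,i_{n-1}\in[k]$. There are $c_0,\dots,c_{n-1}\in X$ with the following property. If $I\subseteq[n]$ has size $r$ and $(V_{i_j})_{j\in I}$ is strongly free, then $I=\{j:c_j\in Z\}$ for some $Z\in\CC_{\of}$.
\end{lemma}

\begin{proof}
Choose $v_j=\of(c_j)\in V_{i_j}$ by Lemma \ref{Lem_Rado}. A strongly free sequence remains free when any non-zero subspace is appended. Hence $(v_j)_{j\in I}$ spans a hyperplane that contains no $v_j$ with $j\notin I$.
\end{proof}

\begin{lemma}\label{Lem_Upper}
Let $T$ be a tree of depth $n$. For all but at most $(k+1)\binom n{\le r-1}$ well-labeled leaves $\tau$, there are labels $x_0,\dots,x_{r-1}$ of nodes on the path to $\tau$ such that
\begin{enumerate}
 \item the vectors $\of(x_j)$ span a hyperplane $H$, and $T(\tau)=\of^{-1}(H)$; and
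 \item $(V_{i_j})_{j<r}$ is strongly free whenever $\of(x_j)\in V_{i_j}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each well-labeled leaf $\tau$, fix a hyperplane $H_\tau$ with $T(\tau)=\of^{-1}(H_\tau)$, and write $v_m=\of(T(\tau|_{[m]}))$.

Fix a subspace $W$, and consider the leaves with $W\subseteq H_\tau$. Let $E_m$ be the span of $W$ and of those $v_j$ with $j<m$ and $\tau(j)=1$. Call $m$ \emph{new} if $\tau(m)=1$ and $v_m\notin E_m$. Since $E_m\subseteq H_\tau$, we have $\tau(m)=1$ exactly when $m$ is new or $v_m\in E_m$. So $\tau$ can be recovered, one level at a time, from its set of new levels.

Take $W=V_i$. There are at most $r-1$ new levels, so at most $\binom n{\le r-1}$ leaves have $V_i\subseteq H_\tau$. Taking $W=\{0\}$ gives the same bound for the leaves where $\{v_m:\tau(m)=1\}$ does not span $H_\tau$.

For any remaining leaf, choose labels $x_j$ whose images form a basis of $H_\tau$. If (2) fails, then $\dim\sum_{j\in J}V_{i_j}\le|J|$ for some non-empty $J$. This sum is then spanned by $(\of(x_j))_{j\in J}$. So $H_\tau$ contains some $V_i$, which we have excluded.
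\end{proof}

\begin{proposition}\label{Prop_Limit}
The limit $\lambda(\of)$ exists and equals $\max_{p\in\Delta_k}\Psi(p)$. It equals $1$ if and only if $\CC_{\of}$ is maximal of VC-dimension $d-1$.
\end{proposition}

\begin{proof}
Let $M$ be the maximum. Draw $i_0,\dots,i_{n-1}$ independently according to a maximizer. For some outcome, at least $M\binom nr$ of the $r$-element subsequences of $(V_{i_j})_{j<n}$ are strongly free. By Lemma \ref{Lem_Lower}, $\pi_{\of}(n)\ge M\binom nr$.

Now let $Y\subseteq X$ with $1\le|Y|\le n$. Assign to each $y\in Y$ an index $i$ with $\of(y)\in V_i$, and let $p_i$ be the proportion of $Y$ assigned to $i$. Form a tree that lists one element of $Y$ on each level and has one well-labeled leaf for each trace on $Y$. By Lemma \ref{Lem_Upper}, apart from the exceptions counted there, each trace is determined by an $r$-element subset of $Y$ whose assigned subspaces are strongly free. There are at most $\Psi(p)|Y|^r/r!$ such subsets. Hence
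\[
 M\binom nr\le\pi_{\of}(n)\le M\frac{n^r}{r!}+(k+1)\binom n{\le r-1},
\]
and $\lambda(\of)=M$.

If some $V_i$ is $F^d$, then $\CC_{\of}$ is maximal of VC-dimension $d-1$ by \cite[Theorem 5.6]{GKNS}, and $M=1$. Otherwise no constant $r$-tuple is strongly free, so $\Psi(p)\le1-\sum_ip_i^r\le1-k^{1-r}$. Then $M<1$ and the family is not maximal.
\end{proof}

Next we lower the dimension by cutting with a general hyperplane. This is Lov\'asz's geometric description of the Dilworth truncation \cite{Lovasz}, and we prove the part that we need.

\begin{proposition}\label{Prop_Arrangements}
$\Lambda_d(F)=\{\beta(\cA):\cA\text{ is an arrangement in }F^{d-1}\}$.
\end{proposition}

\begin{proof}
Given $\cA$, let $X=\bigcup_i(F\times A_i)\subseteq F^d$ and let $\of$ be the inclusion. We may take $V_i=F\times A_i$. Then $\Psi=\Phi_{\cA}$, so $\lambda(\of)=\beta(\cA)$.

Conversely, consider any $\of$. The value $0$ is attained by an arrangement consisting of one proper subspace, so assume $\lambda(\of)>0$. One-dimensional $V_i$ do not occur in $\Psi$, and we discard them.

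For each strongly free tuple $(V_{i_j})_{j<r}$, apply Lemma \ref{Lem_Rado} with every entry listed twice. This gives $u_j,v_j\in V_{i_j}$ such that $u_0,\dots,u_{r-1},v_j$ is a basis of $F^d$ for each $j$. For a linear functional $\ell$ on $F^d$, consider the vectors
\[
 \ell(v_j)u_j-\ell(u_j)v_j\in V_{i_j}\cap\ker\ell\qquad(j<r).
\]
They are independent when $\ker\ell$ is the span of the $u_j$. Thus one of their $r\times r$ minors is a non-zero polynomial in $\ell$. Since $F$ is infinite, we can choose $\ell$ so that none of these finitely many polynomials vanishes and $H=\ker\ell$ contains no $V_i$.

Let $\cA=(V_i\cap H)_i$, an arrangement in $H\cong F^r$. By construction, strongly free $r$-tuples of the $V_i$ give free tuples of $\cA$. The converse also holds, because any non-empty sum of the $V_i$ has dimension one more than its intersection with $H$. So $\Psi=\Phi_{\cA}$.
\end{proof}

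The same lemmas decide when $\CC_{\of}$ is maximal of Littlestone dimension $d-1$. A sufficient condition is given in \cite[Corollary 4.5]{GKNS}.

\begin{corollary}\label{Cor_Littlestone}
Let $X$ be a set, $F$ an infinite field, $d\ge3$, and $\of:X\to F^d$. The following are equivalent:
\begin{enumerate}
 \item $\CC_{\of}$ is maximal of Littlestone dimension $d-1$;
 \item $\lambda(\of)>0$;
 \item $\lambda(\of)\ge(d-1)!/(d-1)^{d-1}$;
 \item every finite cover of $\of(X)$ by non-zero subspaces $W_h$ satisfies $\sum_h(\dim W_h-1)\ge d-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose first that some $r$-tuple of the $V_i$ is strongly free. Drawing $r$ of its positions uniformly and independently gives a permutation with probability $r!/r^r$. This proves (2) and (3). In any cover as in (4), each $V_i$ lies in some $W_h$ by thickness. At most $\dim W_h-1$ entries of the tuple lie in $W_h$, which proves (4).

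For (1), apply Lemma \ref{Lem_Lower} to $n+1$ copies of each entry. We get points $c_{i,j}$, for $i<r$ and $j\le n$, such that for each $(j_0,\dots,j_{r-1})$ some zero set contains $c_{i,j}$ exactly when $j=j_i$. We now use the tree of \cite[Example 5.7]{GKNS}. Label a string of length $m<n$ with $i$ ones by $c_{i,m}$ if $i<r$, and by $c_{0,n}$ otherwise. A leaf whose ones are at $j_0<\dots<j_{s-1}$, with $s\le r$, is well-labeled by the zero set for $(j_0,\dots,j_{s-1},n,\dots,n)$. Hence $\rho_{\of}(n)=\binom n{\le r}$.

Now suppose that no $r$-tuple is strongly free. Then $\Psi=0$, and $\rho_{\of}(n)\le(k+1)\binom n{\le r-1}$ by Lemma \ref{Lem_Upper}. So (1), (2), and (3) fail.

To see that (4) fails, we use a standard argument for submodular functions (compare \cite{Edmonds}). Let $(U_j)_{j<s}$ be a longest strongly free sequence of the $V_i$, so that $s<r$. Call a non-empty $J\subseteq[s]$ \emph{tight} if $\dim U_J=|J|+1$. If two tight sets $J$ and $K$ meet, then
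\[
 \dim U_{J\cup K}\le\dim U_J+\dim U_K-\dim U_{J\cap K}\le|J\cup K|+1.
\]
Thus the maximal tight sets are disjoint. If $\dim V_i\ge2$, then $V_i\subseteq U_J$ for some tight $J$, since otherwise $V_i$ could be appended to the sequence. So $\of(X)$ is covered by the one-dimensional $V_i$ and the $U_J$ with $J$ maximal tight. For this cover, the sum in (4) is at most $s$.
\end{proof}

The bound in (3) is sharp. The coordinate axes of $F^r$ have $\Phi_{\cA}(p)=r!\,p_0\cdots p_{r-1}$, and they correspond to the family in \cite[Example 4.4]{GKNS}.

\section{Well-ordering of the set of shatter ratios.}

From now on we write $\Lambda=\Lambda_d(F)$ and work with arrangements. In Proposition \ref{Prop_Compact} below, we show that the values of any sequence of arrangements have a subsequence converging from below to the value of a single arrangement. We find this arrangement by covering infinitely many terms of the sequence as economically as possible.

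\begin{definition}
An arrangement $\cA$ is \emph{reduced} if $A_i\not\subseteq A_j$ for all $i\ne j$. If $\cA$ has $a_s$ members of dimension $s$, its \emph{profile} is $(a_r,\dots,a_1)$, and its \emph{height} is the ordinal
\[
 h(\cA)=\omega^{r-2}\cdot a_r+\dots+\omega\cdot a_3+a_2.
\]
We order profiles lexicographically.
\end{definition}

One-dimensional members do not contribute to the height. Since $\beta(\cA)$ depends only on $\bigcup\cA$, every element of $\Lambda$ is the value of a reduced arrangement.

\begin{proposition}\label{Prop_Compact}
Let $(\cA_m)_{m\in\NN}$ be reduced arrangements. There are a reduced arrangement $\cB$ and a subsequence along which
\begin{enumerate}
 \item $\beta(\cA_m)\le\beta(\cB)$ and $\beta(\cA_m)\to\beta(\cB)$; and
 \item $h(\cA_m)\le h(\cB)$, with strict inequality whenever $\beta(\cA_m)\ne\beta(\cB)$.
\end{enumerate}
\end{proposition}

\begin{proof}
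Let $S_m=\bigcup\cA_m$. Let $b$ be the least profile such that, for infinitely many $m$, the set $S_m$ is covered by an arrangement $\cB_m=(B_{m,i})_{i<k}$ of profile $b$. It exists because $(F^r)$ covers every $S_m$ and profiles are well-ordered. Restrict attention to these $m$.

For each $t$, there are only finitely many profiles with at most $t$ members. By the choice of $b$, it follows that
\begin{itemize}
 \item[$(*)$] for each $t$, only finitely many $S_m$ are covered by an arrangement with at most $t$ members and with profile less than $b$.
\end{itemize}
Deleting a member lowers the profile. So does replacing a member by any number of its non-zero proper subspaces. Therefore $(*)$ has two consequences. First, for large $m$, no member can be deleted from the cover $\cB_m$; in particular, $\cB_m$ is reduced. Second, for each $t$ and all large $m$, every $S_m\cap B_{m,i}$ is $t$-thick in $B_{m,i}$.

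Pass to a subsequence on which no member can be deleted, and on which $\dim\sum_{i\in J}B_{m,i}$ is independent of $m$ for each $J\subseteq[k]$. Then all the $\cB_m$ have the same polynomial $\Phi$ and the same height. Let $\cB$ be one of them. Lemma \ref{Lem_Approx}, applied to $S_m$ and $\cB_m$, gives (1).

For (2), regard $\cA_m$ and $\cB_m$ as sets of subspaces. If $\cA_m\subseteq\cB_m$, then they are equal, since no member of $\cB_m$ can be deleted. In that case their values and heights agree. Otherwise, consider any $A\in\cA_m\setminus\cB_m$. It is properly contained in some $B\in\cB_m$, and $B\notin\cA_m$ because $\cA_m$ is reduced. So the largest dimension occurring in the symmetric difference is at least $2$, and it occurs only in $\cB_m\setminus\cA_m$. Hence $h(\cA_m)<h(\cB_m)$.
\end{proof}

\begin{theorem}\label{Thm_WellOrdered}
Let $F$ be an infinite field and $d\ge3$. Then $\Lambda_d(F)$ is a closed, well-ordered set of algebraic numbers.
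\end{theorem}

\begin{proof}
By Proposition \ref{Prop_Compact}(1), every sequence in $\Lambda$ has a subsequence converging to an element of $\Lambda$ that bounds the subsequence from above. So $\Lambda$ is closed and has no infinite strictly decreasing sequence. Each $\beta(\cA)$ is the maximum of an integer polynomial on a simplex. It is therefore definable without parameters in the ordered field $\RR$, and so it is algebraic by the Tarski--Seidenberg theorem.
\end{proof}

\begin{remark}
Each $\beta(\cA)$ is a supremum of numbers $\beta(S)$ with $S$ finite, and each of these lies in $\Lambda$. Hence $\Lambda\setminus\{0\}$ is the closure of the set of normalized Lagrangians of $F$-representable matroids of rank $d-1$.
\end{remark}

The height bounds the number of times a ratio can survive the removal of isolated points.

\begin{proposition}\label{Prop_HeightUpper}
Let $\alpha$ be a countable ordinal and $x\in\Lambda^{(\alpha)}$. Then $x=\beta(\cA)$ for some reduced arrangement with $h(\cA)\ge\alpha$. In particular, $\Lambda^{(\omega^{r-2})}\subseteq\{1\}$.
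\end{proposition}

\begin{proof}
We use induction on $\alpha$, the case $\alpha=0$ being known. If $x\in\Lambda^{(\alpha+1)}$, there are reduced $\cA_m$ with $h(\cA_m)\ge\alpha$, $\beta(\cA_m)\ne x$, and $\beta(\cA_m)\to x$. Proposition \ref{Prop_Compact} gives $\cB$ with $\beta(\cB)=x$ and $h(\cB)>\alpha$.

If $\alpha$ is a limit ordinal, choose ordinals $\alpha_m<\alpha$ increasing to $\alpha$, and reduced $\cA_m$ with $\beta(\cA_m)=x$ and $h(\cA_m)\ge\alpha_m$. Then Proposition \ref{Prop_Compact} gives $\cB$ with $\beta(\cB)=x$ and $h(\cB)\ge\alpha$.

Finally, if $h(\cA)\ge\omega^{r-2}$, then $F^r$ is a member of $\cA$, so $\beta(\cA)=1$.
\end{proof}

\section{Construction of accumulating shatter ratios.}

In this section, we show that the bound $\omega^{r-2}$ in Proposition \ref{Prop_HeightUpper} is attained. Starting from $(F^r)$, we repeatedly replace one member by many of its hyperplanes. The difficulty is that such a replacement need not change the value, since an optimal distribution may ignore the member being replaced. We avoid this by maintaining the following property, which corresponds to minimality of a pattern in \cite{Pikhurko}.

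\begin{definition}
An arrangement $\cA$ is \emph{critical} if $\beta(\cA)>0$ and every maximizer of $\Phi_{\cA}$ on the simplex has all coordinates positive.
\end{definition}

Let $B$ be a member of an arrangement $\cA$, of dimension $s\ge2$. Below, $U$ ranges over the sums of sets of other members of $\cA$, including the empty sum. Call a hyperplane $W$ of $B$ \emph{general} if it contains no non-zero subspace of the form $B\cap U$. For such $W$,
\begin{equation}\label{Eq_General}
 \dim(U+W)=\begin{cases}\dim(U+B)&\text{if }B\cap U\ne\{0\},\\ \dim U+s-1&\text{otherwise.}\end{cases}
\end{equation}
The right side does not depend on $W$.

Choosing a general hyperplane different from finitely many given ones only requires avoiding finitely many proper subspaces of the dual of $B$. So we can fix distinct general hyperplanes $W_0,W_1,\dots$ of $B$. For $t\ge1$, let $\cA^t$ be obtained from $\cA$ by replacing $B$ with $W_0,\dots,W_{t-1}$.

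\begin{lemma}\label{Lem_Refine}
Suppose that $\cA$ is critical. Then $\beta(\cA^t)\to\beta(\cA)$ as $t\to\infty$. For all large $t$, the arrangement $\cA^t$ is critical and $\beta(\cA^t)<\beta(\cA)$.
\end{lemma}

\begin{proof}
A finite cover of $W_0\cup\dots\cup W_{t-1}$ by proper subspaces of $B$ must include each $W_j$, so this union is $(t-1)$-thick in $B$. Lemma \ref{Lem_Approx}, applied to $\bigcup\cA^t$ and $\cA$, shows that $\beta(\cA^t)\le\beta(\cA)$ and $\beta(\cA^t)\to\beta(\cA)$.

Given a distribution $q$ on the members of $\cA^t$, let $\hat q$ be the distribution on $\cA$ that moves all the weight of the $W_j$ to $B$. Then $\Phi_{\cA^t}(q)\le\Phi_{\cA}(\hat q)$. By compactness and criticality, $\Phi_{\cA}$ is bounded away from $\beta(\cA)$ on the distributions having a zero coordinate. So, for large $t$, we have $\beta(\cA^t)>0$, and $\hat q$ has all coordinates positive for every maximizer $q$ of $\Phi_{\cA^t}$.

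Fix such $t$ and $q$, and suppose that $q$ has a zero coordinate. After renumbering, $q(W_0)=0<q(W_1)$. Let $q'$ divide the weight of $W_1$ equally between $W_0$ and $W_1$. A $q'$-random $r$-tuple can be generated from a $q$-random one by changing each occurrence of $W_1$ to $W_0$, independently with probability $1/2$. We show that this strictly increases the probability of being free.

First, the change does not lower the dimension of the sum of any subsequence. Let $U$ be the sum of the entries of the subsequence other than the $W_j$. If no $W_j$ occurs, nothing changes. If two different $W_j$ occur after the change, the new sum is $U+B$, which contains the old sum. If just one $W_j$ occurs after the change, then just one occurred before it, because $q(W_0)=0$. The dimension is then unchanged by \eqref{Eq_General}. So free tuples remain free.

Second, some tuple becomes free with positive probability. Since $\beta(\cA)>0$, the members of $\cA$ span $F^r$. Extend a basis of $B$ to a basis of $F^r$ by vectors taken from other members $C_1,\dots,C_{r-s}$, allowing repetitions. The tuple
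\[
 (\underbrace{W_1,\dots,W_1}_{s},C_1,\dots,C_{r-s})
\]
has positive probability under $q$. It is not free, as $\dim W_1=s-1$. It becomes free when exactly one $W_1$ is changed, because a basis of $W_1$ and a vector of $W_0\setminus W_1$ form a basis of $B$.

Hence $\Phi_{\cA^t}(q')>\Phi_{\cA^t}(q)$, a contradiction. So $\cA^t$ is critical for all large $t$. Since $\cA^t$ is obtained by deleting a member of $\cA^{t+1}$, we conclude that $\beta(\cA^t)<\beta(\cA^{t+1})\le\beta(\cA)$ for all large $t$.
\end{proof}

\begin{proposition}\label{Prop_HeightLower}
If $\cA$ is a critical arrangement, then $\beta(\cA)\in\Lambda^{(h(\cA))}$.
\end{proposition}

\begin{proof}
We use induction on $h(\cA)$. Height $0$ is covered by Proposition \ref{Prop_Arrangements}. Otherwise, among the members of dimension at least $2$, choose $B$ of least dimension $s$. Then $h(\cA)=\gamma+\omega^{s-2}$, where $\gamma$ is the contribution of the other members. Form the arrangements $\cA^t$. They have smaller height, so Lemma \ref{Lem_Refine} and the induction hypothesis give $\beta(\cA^t)\in\Lambda^{(h(\cA^t))}$ for large $t$.

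If $s=2$, then $h(\cA^t)=\gamma$. So $\beta(\cA)$ is a limit of strictly smaller elements of the closed set $\Lambda^{(\gamma)}$, and it lies in $\Lambda^{(\gamma+1)}$.

If $s\ge3$, then the ordinals $h(\cA^t)=\gamma+\omega^{s-3}\cdot t$ increase to $h(\cA)$. The derived sets are closed and decreasing, so $\beta(\cA)$ lies in every $\Lambda^{(h(\cA^t))}$. Their intersection is $\Lambda^{(h(\cA))}$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{Thm_OrderType}
Let $F$ be an infinite field and $d\ge3$. Then $\Lambda_d(F)$ has order type $\omega^{\omega^{d-3}}+1$.
\end{theorem}

\begin{proof}
Let $\alpha=\omega^{d-3}$. The arrangement $(F^r)$ is critical, with value $1$ and height $\alpha$. By Propositions \ref{Prop_HeightUpper} and \ref{Prop_HeightLower}, $\Lambda^{(\alpha)}=\{1\}$.

By Theorem \ref{Thm_WellOrdered}, there is an increasing bijection from some ordinal $\eta+1$ to $\Lambda$, sending $\eta$ to $1$. It is continuous because $\Lambda$ is closed, and hence it is a homeomorphism by compactness. Thus $\eta$ is the only non-zero ordinal of the form $\omega^\alpha\cdot\xi$ that is at most $\eta$. This means $\eta=\omega^\alpha$.
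\end{proof}

\section{Arithmetic of shatter ratios.}

In Theorem \ref{Thm_Degree} below, we show that for $d\ge4$ no bound on the degree can be added to Theorem \ref{Thm_WellOrdered}. We construct ratios that are values of an algebraic function with many branches, and then specialize.

We use Hilbert's irreducibility theorem in the following form \cite[Sections 3.3 and 3.4]{Serre}. If a polynomial in one variable is irreducible over $\QQ(M_0,\dots,M_{k-1})$, then, for all but $o(N^k)$ tuples $m\in\{1,\dots,N\}^k$, its specialization at $m$ is defined, has the same degree, and is irreducible over $\QQ$.

\begin{theorem}\label{Thm_Degree}
Let $F$ be an infinite field and $d\ge4$. Then $\Lambda_d(F)$ contains algebraic numbers of arbitrarily large degree.
\end{theorem}

\begin{proof}
If $S\subseteq F^r$ is finite and we add to it one vector of $F^{r+1}\setminus F^r$, then the resulting set has value
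\[
 \max_{0\le y\le1}(r+1)y(1-y)^r\beta(S)=\Bigl(\frac r{r+1}\Bigr)^r\beta(S).
\]
So it suffices to treat $d=4$.

Fix an odd $k\ge3$ and $k$ distinct two-dimensional subspaces of $F^3$. Given positive integers $m_i$, use Lemma \ref{Lem_Rado} to choose a group of $m_i$ vectors in the $i$th subspace. Any two of the chosen vectors are independent, and three distinct ones are dependent exactly when they are in the same group. Let $S$ be the set of these vectors.

Three draws fail to form a basis when all are in one group, or when two coincide and the third is in another group. If the $i$th group has total weight $p_i$, the probability of failure is least when each group is weighted uniformly. With $u_i=1/m_i$, we obtain
\[
 1-\beta(S)=\min_{p\in\Delta_k}G(u,p),\qquad G(u,p)=\sum_{i<k}\bigl(p_i^3+3u_ip_i^2(1-p_i)\bigr).
\]
The critical points of $G(u,\cdot)$ on the hyperplane $\sum_ip_i=1$ are given by
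\begin{equation}\label{Eq_Critical}
 3p_i^2+u_i(6p_i-9p_i^2)=\theta\quad(i<k),\qquad\sum_ip_i=1.
\end{equation}

Let $\Omega$ be the set of $(p,\theta)\in\RR^{k+1}$ with $\sum_ip_i=1$ and all $p_i\notin\{0,2/3\}$. On $\Omega$, the equations \eqref{Eq_Critical} express each $u_i$, and hence $g=G(u,p)$, as a rational function of $(p,\theta)$ over $\QQ$. These $k+1$ functions lie in a field of transcendence degree $k$. So $P(u,g)=0$ throughout $\Omega$ for some irreducible polynomial $P(u,z)$ with rational coefficients.

We claim that $P$ has degree at least $(k+1)/2$ in $z$. For each odd $j$ with $1\le j\le k$, take $(k+j)/2$ of the $p_i$ equal to $1/j$, the others equal to $-1/j$, and $\theta=3/j^2$. This point of $\Omega$ has $u=0$ and $g=1/j^2$. The linearization of \eqref{Eq_Critical} in $(p,\theta)$ at this point is
\[
 6p_i\dot p_i=\dot\theta\quad(i<k),\qquad\sum_i\dot p_i=0.
\]
It has only the zero solution, since $\sum_i1/p_i=j^2\ne0$. By the implicit function theorem, for every $u$ near $0$ the system has a solution in $\Omega$ with $g$ near $1/j^2$. So $P(u,\cdot)$ has at least $(k+1)/2$ distinct roots for all $u$ near $0$. As $P\ne0$, the claim follows.

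The only minimizer of $G(0,\cdot)$ on $\Delta_k$ is the uniform vector. Hence, when all $m_i$ are large, any minimizer of $G(u,\cdot)$ has $0<p_i<2/3$ and satisfies \eqref{Eq_Critical}. So $1-\beta(S)$ is a root of $P(1/m_0,\dots,1/m_{k-1},z)$. By Gauss's lemma and Hilbert's theorem, we can choose large $m_i$ for which this polynomial is irreducible of degree at least $(k+1)/2$. Since $k$ was arbitrary, we are done.
\end{proof}

Although the order type of $\Lambda_d(F)$ is the same for all infinite fields, the set itself can vary.

\begin{proposition}\label{Prop_Fano}
Let $F$ be an infinite field. Then $24/49\in\Lambda_4(F)$ if and only if $F$ has characteristic $2$.
\end{proposition}

\begin{proof}
We view the union of an arrangement in $F^3$ as a set $S$ of points of the projective plane. Suppose that $S$ is finite, $\mu$ is an optimal distribution, and $\mu(x)>0$. By Lagrange multipliers and Euler's identity, $\beta(S)$ is the probability that $x$ and two draws form a basis. So, if $t$ lines through $x$ cover $S$, then
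\begin{equation}\label{Eq_Link}
 \beta(S)\le(1-1/t)(1-\mu(x))^2.
\end{equation}
For the Fano configuration, a point of weight at least $1/7$ gives $\beta(S)\le24/49$, and the uniform distribution attains this. (This computation is a case of \cite[Theorem 4.4]{PWW}.) The Fano configuration exists over $F$ exactly when $F$ has characteristic $2$. So it remains to show that any $S$ with $\beta(S)=24/49$ contains one.

Suppose that a line $L$ contains at least four points of $S$. Each of the following cases gives a contradiction.
\begin{enumerate}
 \item At most one point lies off $L$. Then $\beta(S)\le\max_{0\le y\le1}3y(1-y)^2=4/9<24/49$.
 \item Exactly two points $a,b$ lie off $L$, and at least five points of $S\cap L$ lie off the line $ab$. Give five of these weight $1/9$, and give $a$ and $b$ weight $2/9$. Then $\beta(S)\ge40/81>24/49$.
 \item Exactly two points $a,b$ lie off $L$, and at most four points of $S\cap L$ lie off $ab$. Let the latter have total weight $x$, and let $a,b$ have total weight $y$. The remaining weight is at $L\cap ab$. By the inequality of arithmetic and geometric means, the probability of a basis is at most
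 \begin{align*}
  6y\Bigl(\frac{3x^2}8+x(1-x-y)\Bigr)+\frac{3xy^2}2&=\frac{(5x)(6y)(8-5x-6y)}{40}\\
  &\le\frac{64}{135}<\frac{24}{49}.
 \end{align*}
 \item Three collinear points lie off $L$. Together with three points of $S\cap L$ not on their line, they give six points with only two collinear triples. Uniform weights give $\beta(S)\ge1/2>24/49$.
 \item Three non-collinear points lie off $L$. Give each weight $1/6$, and give four points of $S\cap L$ weight $1/8$. Each pair off $L$ is collinear with at most one of these four. So $\beta(S)\ge\frac9{32}+\frac3{16}+\frac1{36}=\frac{143}{288}>\frac{24}{49}$.
\end{enumerate}
Thus no four points of $S$ are collinear. If $|S|\le5$, then \eqref{Eq_Link} gives $\beta(S)\le12/25<24/49$.

Suppose that $|S|=6$. There are at least three collinear triples, as otherwise $\beta(S)\ge1/2$. Any two share at most one point, so three of them form a triangle with one further point on each side. Each side point has optimal weight at most $1/5$, by \eqref{Eq_Link} with $t=4$. So some vertex has weight at least $2/15$. Let $y\le1/5$ be the weight of the point on the opposite side. The other four points lie on two lines through the vertex and have total weight $z\le13/15-y$. Hence
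\[
 \beta(S)\le2yz+z^2/2\le22/45<24/49.
\]

Therefore $|S|\ge7$. Any seven points of $S$ have at least seven collinear triples, since otherwise uniform weights give $\beta(S)\ge174/343>24/49$. With no four collinear, these triples cover each of the $21$ pairs exactly once. So the seven points form a Fano configuration.
\end{proof}

\section{Conclusion}

Over an infinite field, the set of fractions of the Sauer--Shelah bound that zero sets can asymptotically attain is now known up to order isomorphism. For $d=3$ it can be listed. A reduced arrangement in $F^2$ is either $(F^2)$ or a collection of $k$ distinct one-dimensional subspaces, so
\[
 \Lambda_3(F)=\{1-1/k:k\ge1\}\cup\{1\}.
\]
For larger $d$, Proposition \ref{Prop_Limit} computes the ratio of a given family.

\begin{example}
Let $X\subseteq\RR^2$ be the union of three distinct lines and let $\of(x,y)=(x^2,xy,y^2,x,y,1)$, so that $\CC_{\of}$ consists of the traces of conics on $X$. The image of each line spans a subspace of dimension $3$. Any two of these subspaces span dimension $5$, and all three span $\RR^6$. So a $5$-tuple is strongly free exactly when its multiplicities are $2,2,1$, and
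\[
 \Psi(p)=30p_0p_1p_2(p_0p_1+p_0p_2+p_1p_2).
\]
Thus $\rho_{\of}(n)=\binom n{\le5}$, while $\pi_{\of}(n)\sim\frac{10}{27}\binom n{\le5}$.
\end{example}

\begin{example}
Let $X\subseteq\RR^3$ be the union of a plane and two distinct lines crossing it at the same point, and let $\of(x,y,z)=(1,x,y,z)$. A strongly free triple uses the plane twice and one line, or uses each of the three once. With weight $p$ on the plane, it is best to divide the remaining weight equally, which gives $\frac32p(1-p^2)$. So the plane sections of $X$ have shatter ratio $1/\sqrt3$.
\end{example}

The paper \cite{GKNS} ends by asking what happens when the coefficients are restricted. Theorem \ref{Thm_WellOrdered} does not extend even to open sets of real coefficients.

\begin{example}
Let $d\ge4$, $X=\NN$, $F=\RR$, and $\of(x)=(1,x,\dots,x^r)$. Fix a family of forbidden $r$-uniform hypergraphs, with Tur\'an function $\ex(n)$ and Tur\'an density $\delta=\lim_n\ex(n)/\binom nr$. Let $\mathcal G$ be a hypergraph on $\NN$ that is a disjoint union of extremal hypergraphs, one of each order. Allow only those polynomials of degree $r$ that have a real root at distance less than $1/3$ from each vertex of some edge of $\mathcal G$. This is an open set of coefficients, and its zero sets in $\NN$ are exactly the subsets of edges.

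The number of traces on an $n$-element set is then the number of edges inside it, up to $O(n^{r-1})$. The largest such number of edges is at least $\ex(n)$. For each $\varepsilon>0$, there is a constant $C$ with $\ex(m)\le(\delta+\varepsilon)\binom mr+Cm$ for all $m$. Summing over the pieces of $\mathcal G$ bounds the number of edges by $(\delta+\varepsilon)\binom nr+Cn$. Hence the shatter ratio of the restricted family is $\delta$.

For $r\ge3$, there are continuum many Tur\'an densities \cite[Theorem 2]{Pikhurko}. So the ratios of these restricted families are not well-ordered, and some are transcendental.
\end{example}

We have no explicit list of $\Lambda_d(F)$ for $d\ge4$, and our compactness argument gives no lower bound on the gap that follows a ratio. Can the next ratio be computed when $F=\RR$? Does $\Lambda_4(F)$ determine the characteristic of $F$? Do the ratios remain well-ordered when $X$, $\of$, and the set of allowed coefficients are all semialgebraic?

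\begin{thebibliography}{99}

\bibitem{Bhaskar} S. Bhaskar, \emph{Thicket density}, J. Symb. Log. \textbf{86} (2021), 110--127. arXiv:1702.03956.

\bibitem{Do} T. Do, \emph{Extending Erd\H{o}s--Beck's theorem to higher dimensions}, arXiv:1607.00048.

\bibitem{Edmonds} J. Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{FR} P. Frankl and V. R\"odl, \emph{Hypergraphs do not jump}, Combinatorica \textbf{4} (1984), 149--159.

\bibitem{GKNS} V. Guingona, A. Kolesnikov, J. Nierwinski, and R. Soucy, \emph{Littlestone and VC-dimension of families of zero sets}, arXiv:2109.04805.

\bibitem{Johnson} H. R. Johnson, \emph{Some new maximum VC classes}, Inform. Process. Lett. \textbf{114} (2014), 294--298.

\bibitem{LP} X. Liu and O. Pikhurko, \emph{Hypergraph Tur\'an densities can have arbitrarily large algebraic degree}, J. Combin. Theory Ser. B \textbf{161} (2023), 407--416.

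\bibitem{Lovasz} L. Lov\'asz, \emph{Flats in matroids and geometric graphs}, Combinatorial Surveys, Academic Press, 1977, 45--86.

\bibitem{Lund} B. Lund, \emph{Essential dimension and the flats spanned by a point set}, arXiv:1602.08002.

\bibitem{MS} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. \textbf{17} (1965), 533--540.

\bibitem{Pikhurko} O. Pikhurko, \emph{On possible Tur\'an densities}, Israel J. Math. \textbf{201} (2014), 415--454. arXiv:1204.4423.

\bibitem{PWW} J. van der Pol, Z. Walsh, and M. C. Wigal, \emph{Tur\'an densities for matroid basis hypergraphs}, arXiv:2502.03673.

\bibitem{Rado} R. Rado, \emph{A theorem on independence relations}, Quart. J. Math. Oxford Ser. \textbf{13} (1942), 83--89.

\bibitem{Serre} J.-P. Serre, \emph{Topics in Galois Theory}, Jones and Bartlett, 1992.

\bibitem{Thurston} W. P. Thurston, \emph{The Geometry and Topology of Three-Manifolds}, Princeton University lecture notes, 1978--1980, Chapters 5 and 6.

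\end{thebibliography}

\end{document}
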